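# The Bethe Hessian Attains the Kesten–Stigum Threshold on Sparse Hypergraphs and Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bethe Hessian is a sparse symmetric matrix whose negative eigenvalues are used to count communities and whose eigenvectors are used to find them. At bounded degree this method was recently justified for graphs, but its hypergraph version has lacked a proof. We prove that it works for uniform and non-uniform hypergraph block models. More generally, we treat sparse factor models with finitely many labels in which degrees carry no information. Above the Kesten–Stigum threshold, a matrix-weighted Bethe Hessian recovers information about the labels in $O(n\log^2 n)$ operations. Below the threshold, no choice of weights produces an informative outlier. The main tool is a self-normalized inequality for sums of independent sparse matrices, which has no logarithmic factor and holds at bounded degree. We prove it with a resolvent supermartingale, without using the non-backtracking spectrum.

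## 1 Introduction

Spectral methods estimate hidden labels from the extreme eigenvectors of a data matrix. When each variable appears in only a few observations, those eigenvectors tend to concentrate on a handful of unusually frequent variables. Saade, Krzakala and Zdeborová (2014) proposed the Bethe Hessian $(t^2-1)I-tA+D$ of a graph as a remedy. They conjectured that it detects communities down to the Kesten–Stigum threshold. Stephan and Zhu (2025) and Dong and McKenzie (2026a,b) have now established this for the stochastic block model.

Many observations involve more than two variables, such as the authors of a paper or the literals of a clause. Stephan and Zhu (2025) name hypergraphs as a setting to which the method should extend. Li, Schaub and Peel (2026) propose counting and finding communities with a Bethe Hessian for non-uniform hypergraphs. To our knowledge, this procedure has not been proved to work at bounded degree, even for uniform hypergraphs. The methods known to reach the threshold use non-symmetric operators or walks whose length grows with $n$.

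We settle this question for a class of models that also includes labelled hyperedges, directed hyperedges and planted constraint satisfaction problems. We view the Bethe Hessian as a quadratic objective in which each observation is penalized by its own squared gradient. We then show that this penalty controls all the noise. Our contributions are the following.

1. For independent sparse symmetric matrices $X_e$, we prove that
$$\sum_e X_e(I+X_e)^{-1}\preceq (1+o(1))I+\Big(\sum_e\mathbb EX_e-I\Big)_+ .$$
The mean need not have low rank, and the variance can be any constant.
2. We determine the exact number of negative outliers of the hypergraph Bethe Hessian and prove that their eigenvectors correlate with the communities.
3. For general factor models, we prove that the Kesten–Stigum threshold is exactly the threshold of Bethe Hessian methods. Above it we obtain a nearly linear time algorithm.

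Section 2 defines the model, Section 3 states the results, and Section 4 outlines the argument. Section 5 lists what remains open. The appendices contain the complete proofs.

### 1.1 Additional related work

**The Bethe Hessian on graphs.** Stephan and Zhu (2025) count the outliers for average degree $d\ge2$ and prove recovery for large $d$. Their upper bound on the count comes from the non-backtracking spectrum (Bordenave, Lelarge and Massoulié, 2018). Dong and McKenzie (2026a,b) extend both statements to $d>1$. Mohanty, Raghavendra and Wu (2024) and Hopkins et al. (2026) use the matrix for robust recovery. The idea of building negative directions by propagating labels along the local tree comes from this line of work.

**Higher-order models.** Angelini et al. (2015) predicted the threshold for uniform hypergraphs. Pal and Zhu (2021) attained it with self-avoiding walks, and Stephan and Zhu (2024) with the non-backtracking operator. Fernandez, Stephan and Zhu (2026) analyze a weighted non-backtracking operator for non-uniform hypergraphs, following predictions of Chodrow, Eikmeier and Haddock (2023). They also discuss the associated Bethe Hessian. Liu, Mohanty and Raghavendra (2021) give polynomial-time algorithms above the threshold in general factor models, using long non-backtracking walks. Polynomial-time tractability is therefore known, and our results concern what one sparse symmetric matrix achieves. Watanabe and Fukumizu (2011) study the Hessian of the Bethe free energy on general factor graphs.

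**Matrix concentration.** Transforming each summand to control deviations goes back to Catoni (2012), and to Minsker (2018) for matrices. The Laplace transform method (Tropp, 2012) loses a factor logarithmic in the dimension. The sharp bounds of Brailovskaya and van Handel (2024) need summands that are small compared with the sum, which excludes bounded degree. Le, Levina and Vershynin (2017) treat regularized sparse graphs up to constant factors. Tracking a resolvent while adding summands is the barrier method of Batson, Spielman and Srivastava (2012), applied to random sums by Srivastava and Vershynin (2013).

### 1.2 Notation

Vectors in $\mathbb R^{nr}$ have one block $x_v\in\mathbb R^r$ for each vertex $v\in[n]$, and matrices have blocks $Y_{uv}$. The projection onto block $v$ is $P_v$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The positive part of a symmetric matrix is $Y_+$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Constants $C$ do not depend on $n$. Throughout,
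$$\psi(X)=X(I+X)^{-1}=I-(I+X)^{-1}.$$

## 2 Problem Setting

**Definition 2.1 (Data model).** Fix a distribution $\pi$ with full support on $[q]$ and a finite set of factor types. Type $a$ has an arity $k_a\ge2$, a rate $\alpha_a>0$, and a distribution $\mu_a$ on $[q]^{k_a}$ whose one-dimensional marginals all equal $\pi$.

1. Draw hidden labels $\sigma_1,\dots,\sigma_n$ independently from $\pi$.
2. For each type $a$ and each tuple $(v_1,\dots,v_{k_a})$ of distinct vertices, include that factor independently with probability
$$\frac{\alpha_a}{n^{k_a-1}}\cdot\frac{\mu_a(\sigma_{v_1},\dots,\sigma_{v_{k_a}})}{\pi(\sigma_{v_1})\cdots\pi(\sigma_{v_{k_a}})}.$$

We observe the included factors and their types.

The condition on the marginals says that expected degrees do not depend on the label. If $\mu_a$ and the weight defined below are permutation invariant, we may instead draw each unordered set once, with $k_a!$ times this probability. All proofs apply to both versions. The second version, with one type per size, is the non-uniform hypergraph block model.

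**Bethe Hessian.** Fix a block size $r$. *Admissible weights* are symmetric matrices $W^a\in\mathbb R^{k_ar\times k_ar}$ with zero diagonal blocks and $I+W^a\succ0$. For an observed factor $e$ of type $a$, let $X_e\in\mathbb R^{nr\times nr}$ be $W^a$ placed on the vertices of $e$. For an absent factor let $X_e=0$. Define
$$H=I-\sum_e\psi(X_e).\tag{2.1}$$
For a graph with scalar edge weight $1/t$, this is the usual Bethe Hessian divided by $t^2-1$. Let $H^\circ$ be the compression of $H$ to the *zero-sum* vectors, those with $\sum_vx_v=0$.

**Signal and noise operators.** For $\varphi:[q]\to\mathbb R^r$ and $V\in\mathbb R^{r\times r}$, put
$$(\mathcal S\varphi)(s)=\sum_a\alpha_a\sum_{i\ne j}W^a_{ij}\,\mathbb E_{\mu_a}[\varphi(\sigma_j)\mid\sigma_i=s],\qquad 
\mathcal N(V)=\sum_a\alpha_a\sum_{i\ne j}W^a_{ij}V(W^a_{ij})^\top .$$
These operators are self-adjoint for the $L^2(\pi)$ and Frobenius inner products, respectively. The operator $\mathcal S$ preserves both the constant functions and the centered functions. The planted vector associated with $\varphi$ is
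$$J\varphi=n^{-1/2}(\varphi(\sigma_v))_{v\in[n]}.$$

**Kesten–Stigum parameter.** Choose $f:[q]\to\mathbb R^{q-1}$ with $\mathbb E_\pi f=0$ and $\mathbb E_\pi ff^\top=I$. Let $R^a\succeq0$ be the matrix with blocks $R^a_{ij}=\mathbb E_{\mu_a}f(\sigma_i)f(\sigma_j)^\top$. Define
$$\mathcal K(V)=\sum_a\alpha_a\sum_{i\ne j}R^a_{ij}V(R^a_{ij})^\top,\qquad\lambda=\|\mathcal K\|.$$
The map $\mathcal K$ propagates the covariance of small perturbations of the uninformative belief propagation fixed point. The Kesten–Stigum threshold is $\lambda=1$.

## 3 Main Results

Our first result needs only the following condition, which holds in Definition 2.1 conditionally on any labels.

**Condition 3.1.** The finitely many matrices $X_e\in\mathbb R^{nr\times nr}$ are independent and symmetric. Each index $e$ has a deterministic set $S_e\subset[n]$ with $2\le|S_e|\le k$. Write $p_e=\mathbb P(X_e\neq0)$. For constants $r,k,K,\Delta\ge1$:

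1. $(X_e)_{uv}=0$ unless $u$ and $v$ are distinct elements of $S_e$.
2. $K^{-1}I\preceq I+X_e\preceq KI$.
3. $\sum_{e:\,U\subseteq S_e}p_e\le\Delta n^{1-|U|}$ for every nonempty $U\subseteq[n]$.

Item 2 implies $\|X_e\|\le K$ and $\|\psi(X_e)\|\le K$. Item 3 says that expected degrees are bounded and that the observations are spread out.

**Theorem 3.2.** Assume Condition 3.1, define $H$ by (2.1), and let $\bar X=\sum_e\mathbb EX_e$. For every $\varepsilon>0$, w.h.p.
$$H+(\bar X-I)_+\succeq-\varepsilon I.$$

Thus only eigenvalues of the mean that exceed one can create negative outliers. The next theorem shows that each of them does so when the noise operator is normalized.

**Theorem 3.3.** Consider Definition 2.1 with admissible weights satisfying $\|\mathcal N\|\le1$. Let $\varphi_1,\dots,\varphi_m$ be orthonormal eigenfunctions for all the eigenvalues of $\mathcal S$ that exceed $1$. There is $\gamma>0$ such that, for every $\varepsilon\in(0,\gamma)$, w.h.p.:

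1. $H$ has exactly $m$ eigenvalues below $-\gamma$, and all its other eigenvalues are at least $-\varepsilon$.
2. If $x_1,\dots,x_m$ are corresponding orthonormal eigenvectors, every singular value of the matrix $(\langle x_i,J\varphi_j\rangle)_{i,j\le m}$ is at least $\gamma$.

The same statements hold for $H^\circ$, with $\mathcal S$ restricted to centered functions.

Now consider a hypergraph block model in which a vertex lies in $d_k$ hyperedges of size $k$ on average. Put $c_k=(k-1)d_k$ and $c=\sum_kc_k$. Let $Q_k(s,s')=\mu_k(\sigma_2=s'\mid\sigma_1=s)$. Let $D_k$ be the diagonal matrix of size-$k$ degrees, and let $(A_k)_{uv}$ count the size-$k$ hyperedges containing the distinct vertices $u,v$. The hypergraph Bethe Hessian is
$$H(t)=I+\sum_k\frac{(k-1)D_k-tA_k}{(t-1)(t+k-1)}.$$

**Corollary 3.4.** Suppose that $c>1$, and let $k_{\max}$ be the largest hyperedge size. Assume either that $t\ge\sqrt c$, or that $t\le-\sqrt c$ and $t<1-k_{\max}$. Then the conclusions of Theorem 3.3 hold for $H(t)$ with
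$$\mathcal S=t^{-1}\sum_kc_kQ_k.$$
In a $k$-uniform model, every eigenvalue $\theta$ of $Q_k$ with $c\theta^2>1$ is detected in this way by $H(\operatorname{sign}(\theta)\sqrt c)$.

The restriction on negative $t$ is necessary. If $1-k<t<0$, each isolated hyperedge of size $k$ contributes the negative eigenvalue $t/(t+k-1)$, and there are $\Theta(n)$ of them. At $t=-\sqrt c$ this obstruction cannot occur for graphs.

For non-uniform hypergraphs, equal weights need not reach the Kesten–Stigum threshold. The following theorem gives weights that always do.

**Theorem 3.5.** Consider Definition 2.1.

1. If $\lambda>1$, take $r=q-1$ and $W^a=\lambda^{-1/2}(R^a-I)$. There is $\gamma>0$ such that w.h.p. $H^\circ$ has an eigenvalue below $-\gamma$. Moreover, $O(n\log^2n)$ arithmetic operations produce sets $V_1,\dots,V_{q-1}\subseteq[n]$ such that w.h.p., for some $\ell$ and labels $s,s'$,
$$\frac{|\{v\in V_\ell:\sigma_v=s\}|}{|\{v:\sigma_v=s\}|}-\frac{|\{v\in V_\ell:\sigma_v=s'\}|}{|\{v:\sigma_v=s'\}|}\ge\gamma .$$
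2. If $\lambda<1$, then for every block size, all fixed admissible weights and every $\varepsilon>0$, w.h.p. $H^\circ\succeq-\varepsilon I$. No bound on $\|\mathcal N\|$ is needed.

For two labels, part 1 returns one bipartition and is the usual weak recovery guarantee. For more labels, the sets generate a partition with boundedly many cells that is correlated with the labels. Part 2 also covers the null model $\mu_a=\pi^{\otimes k_a}$, so the smallest eigenvalue of $H^\circ$ gives a consistent test whenever $\lambda>1$.

**Remark 3.6.** Matrix weights can be strictly better than scalar ones. Take three equally likely labels and hyperedges of sizes 2 and 3, with pair correlations
$$R^{2}_{12}=\theta_2\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad R^{3}_{12}=\theta_3\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad c_2\theta_2^2=c_3\theta_3^2=\lambda/2 .$$
Such models exist for small $\theta_2,\theta_3$. Scalar weights with $\sum_kc_kw_k^2\le1$ give centered signal eigenvalues at most $\sqrt{\lambda/2}$. They therefore need twice as many hyperedges as Theorem 3.5.

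## 4 Overview of Proof Technique

### 4.1 Why does the Bethe Hessian suppress noise?

Give observation $e$ the loss $\ell_e(x)=-\frac12x^\top X_ex$. Then
$$x^\top Hx=\|x\|^2+\sum_e\Big(2\ell_e(x)+\nabla\ell_e(x)^\top(I+X_e)^{-1}\nabla\ell_e(x)\Big).$$
The penalty is charged separately for each observation, so it cannot cancel across observations. The following lemma shows that it absorbs all terms beyond first order in the update of the inverse.

**Lemma 4.1.** Let $M\succ0$ and $G=M^{-1}$. Let $P$ be an orthogonal projection with $\|PGP\|\le1$. If $X=PXP$ is symmetric and $I+X\succ0$, then $M-\psi(X)\succ0$ and
$$(M-\psi(X))^{-1}\preceq G+GXG.$$

The right side is affine in $X$. After compensating for the mean of $X$, the inverse is therefore a matrix supermartingale.

### 4.2 A two-stage analysis of Theorem 3.2

**Stage 1.** We start from $(1+\varepsilon)I$ and insert observations at random times. We damp an observation whenever the hypothesis of Lemma 4.1 is close to failing. A bound on $\operatorname{tr}G^4$ shows that only boundedly many observations are damped.

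**Proposition 4.2.** Assume Condition 3.1 and fix $\varepsilon,\delta\in(0,1)$. Let $\Pi$ be a deterministic orthogonal projection of bounded rank. There is a constant $L_0$ such that, with probability at least $1-\delta-o(1)$, some set $F$ of at most $L_0$ vertices satisfies
$$x^\top(H+\bar X-\Pi)x\ge-2\varepsilon\|x\|^2\quad\text{for every }x\text{ vanishing on }F.$$

**Stage 2.** We handle $F$ through its neighborhood. For $U\subseteq[n]$, the *incidence graph on $U$* joins each $u\in U$ to the observations containing it. The next lemma is a form of the known convexity of the Bethe free energy on graphs with one cycle (see Heskes, 2004).

**Lemma 4.3.** Let the matrices $X_e$ satisfy items 1 and 2 of Condition 3.1. If each component of the incidence graph on $U$ has at most one cycle, then $x^\top Hx\ge0$ for every $x$ supported on $U$.

A slowly varying cutoff combines the two bounds.

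### 4.3 Constructing the informative directions

We propagate a planted function along the local tree, with a discount at each step. The Bethe quadratic form of the resulting vector can be computed exactly. This gives the following proposition, including at the critical value $\|\mathcal N\|=1$.

**Proposition 4.4.** In the setting of Theorem 3.3, there is $\gamma_0>0$ such that w.h.p. $x^\top Hx\le-\gamma_0\|x\|^2$ on a subspace of dimension $m$. In the centered case, the subspace consists of zero-sum vectors.

## 5 Conclusion and Future Work

The Bethe Hessian counts and finds the detectable communities of sparse hypergraphs. With matrix weights, it reaches the Kesten–Stigum threshold in general factor models.

Several questions remain. We count eigenvalues below a fixed negative tolerance and do not exclude negative eigenvalues of size $o(1)$. Theorem 3.5 uses known model parameters and does not cover $\lambda=1$. Factors of unbounded arity, and the exact outlier count when $\|\mathcal N\|>1$, also require further work.

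## References

- M. C. Angelini, F. Caltagirone, F. Krzakala and L. Zdeborová (2015). Spectral detection on sparse hypergraphs. *Allerton*.
- J. Batson, D. Spielman and N. Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.*
- B. Bollobás, S. Janson and O. Riordan (2011). Sparse random graphs with clustering. *Random Struct. Algorithms*.
- C. Bordenave, M. Lelarge and L. Massoulié (2018). Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. *Ann. Probab.*
- T. Brailovskaya and R. van Handel (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*
- O. Catoni (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Stat.*
- P. Chodrow, N. Eikmeier and J. Haddock (2023). Nonbacktracking spectral clustering of nonuniform hypergraphs. *SIAM J. Math. Data Sci.*
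- D. Dong and T. McKenzie (2026a). The Bethe-Hessian down to the percolation threshold. arXiv:2608.16672.
- D. Dong and T. McKenzie (2026b). Bethe Hessian recovery through the Kesten–Stigum regime. arXiv:2610.41802.
- M. Fernandez V, L. Stephan and Y. Zhu (2026). Achieving the Kesten–Stigum bound in the non-uniform hypergraph stochastic block model. arXiv:2604.20907.
- T. Heskes (2004). On the uniqueness of loopy belief propagation fixed points. *Neural Comput.*
- S. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman and D. Steurer (2026). Optimal robust community detection. arXiv:2611.25157.
- C. Le, E. Levina and R. Vershynin (2017). Concentration and regularization of random graphs. *Random Struct. Algorithms*.
- J. Li, M. Schaub and L. Peel (2026). Higher order trade-offs in hypergraph community detection. arXiv:2601.10502.
- S. Liu, S. Mohanty and P. Raghavendra (2021). On statistical inference when fixed points of belief propagation are unstable. *FOCS*.
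- S. Minsker (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Ann. Statist.*
- S. Mohanty, P. Raghavendra and D. Wu (2024). Robust recovery for stochastic block models, simplified and generalized. *STOC*.
- S. Pal and Y. Zhu (2021). Community detection in the sparse hypergraph stochastic block model. *Random Struct. Algorithms*.
- A. Saade, F. Krzakala and L. Zdeborová (2014). Spectral clustering of graphs with the Bethe Hessian. *NeurIPS*.
- B. Simon (1983). Semiclassical analysis of low lying eigenvalues, I. *Ann. Inst. H. Poincaré A*.
- N. Srivastava and R. Vershynin (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*
- L. Stephan and Y. Zhu (2024). Sparse random hypergraphs: non-backtracking spectra and community detection. *Inf. Inference*.
- L. Stephan and Y. Zhu (2025). Community detection with the Bethe-Hessian. *COLT*.
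- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Y. Watanabe and K. Fukumizu (2011). Loopy belief propagation, Bethe free energy and graph zeta function. arXiv:1103.0605.

## Appendix A. Deterministic lemmas

Write $P_e=\sum_{v\in S_e}P_v$.

**Proof of Lemma 4.1.** Since $\|PGP\|=\|G^{1/2}PG^{1/2}\|$, the hypothesis is equivalent to $P\preceq M$. Also $\psi(X)\preceq\kappa P$ for some $\kappa\in[0,1)$. Hence $M-\psi(X)\succ0$.

Fix $v$ and put $x=Gv$. For $B\succ0$ we have $v^\top B^{-1}v=\max_y(2v^\top y-y^\top By)$. Substituting $y=x+z$ gives
$$v^\top(M-\psi(X))^{-1}v=v^\top Gv+\max_z\big\{-z^\top Mz+(x+z)^\top\psi(X)(x+z)\big\}.$$
Use $z^\top Mz\ge\|Pz\|^2$ and diagonalize $X$ on the range of $P$. For each eigenvalue $\xi>-1$, the resulting scalar problem is
$$\max_{z\in\mathbb R}\Big\{-z^2+\frac{\xi}{1+\xi}(x+z)^2\Big\}=\xi x^2,$$
with maximizer $z=\xi x$. The vector maximum is therefore at most $x^\top Xx=v^\top GXGv$. ∎

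**Proof of Lemma 4.3.** For $v\in S_e$, take $y=P_vx$ in the same variational formula. Because $(X_e)_{vv}=0$, this gives
$$(P_ex)^\top(I+X_e)^{-1}P_ex\ge\|x_v\|^2.$$
Consequently $x^\top\psi(X_e)x\le\sum_{u\in S_e\setminus\{v\}}\|x_u\|^2$ for every $v\in S_e$.

Orient the incidence graph on $U$ so that every node has out-degree at most one. This is possible because each component has at most one cycle. For each $e$, all but at most one of the vertices of $S_e\cap U$ point to $e$. Thus $x^\top\psi(X_e)x\le\sum_{u\to e}\|x_u\|^2$. Summing over $e$ counts each vertex at most once. ∎

## Appendix B. Properties of the random hypergraph

Assume Condition 3.1. Since $S_e$ contains a pair, $p_e\le\Delta/n$. Give each $e$ an independent Poisson process on $[0,1]$ of rate $\rho_e=-\log(1-p_e)$. Mark each arrival with an independent copy of $X_e$ conditioned to be nonzero. We realize $X_e$ as the first mark, or as zero if there is no arrival.

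Let $\Lambda$ be the intensity of the pairs $(e,X)$ per unit time. For large $n$ we have $p_e\le\rho_e\le p_e+p_e^2$. Hence
$$\Lambda(U\subseteq S_e)\le2\Delta n^{1-|U|},\qquad\Big\|\int X\,d\Lambda-\bar X\Big\|_F=O(1/n).\tag{B.1}$$
The total mass of $\Lambda$ is at most $\Delta n$. The expected number of repeated arrivals is at most $\sum_e\rho_e^2=O(1)$. In this appendix, the incidence graph has one node for every arrival.

**Lemma B.1.** The following hold w.h.p.

1. There are at most $2\Delta n$ arrivals, and every vertex lies in at most $\log n$ of them.
2. Every connected subgraph of the incidence graph with at most $(\log n)^{3/4}$ nodes has at most one cycle.
3. For any fixed $\ell$, at most $\sqrt n$ vertices lie on cycles of length at most $\ell$.

**Proof.** Item 1 follows from Poisson tail bounds and a union bound. By (B.1), a connected pattern with $i$ vertex nodes, $j$ arrival nodes and $l\ge1$ edges has at most $(2\Delta)^jn^{i+j-l}$ copies in expectation. A cycle has $l=i+j$, so Markov's inequality gives item 3.

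A connected graph with two cycles contains a pattern with $l=i+j+1$, formed by two cycles that share a path, share a node, or are joined by a path. There are $O(h^3)$ such patterns with at most $h$ nodes. For $h=(\log n)^{3/4}$, their expected total count is $O(h^3(2\Delta)^h/n)=o(1)$. ∎

**Lemma B.2.** Fix $\varepsilon,\delta\in(0,1)$. W.h.p. the following holds simultaneously for all assignments of matrices $Y$ to the arrivals that satisfy items 1 and 2 of Condition 3.1. The matrix $I-\sum\psi(Y)$ has at most $\delta n$ eigenvalues below $-\varepsilon$.

**Proof.** Put $D_0=6rk\Delta/\delta$ and $b=1+KD_0$. By the Weierstrass theorem, there is a polynomial $g$ such that
$$g\ge0\text{ on }[-b,b],\qquad g\ge1\text{ on }[-b,-\varepsilon],\qquad g\le\delta/(3r)\text{ on }[0,b].$$
Let $\ell$ be its degree. Delete the vertices of degree above $D_0$ and those on cycles of length at most $4\ell+4$. By Lemma B.1, this removes at most $\delta n/3+r\sqrt n$ coordinates. The remaining principal submatrix $H_0$ has norm at most $b$.

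For a remaining vertex $v$, let $U$ be the set of vertices reachable in at most $\ell$ hyperedge steps through remaining vertices. The incidence graph on $U$ has radius at most $2\ell+1$ around $v$. It has no short cycle, so it is a tree. The principal submatrix $H_U$ is positive semidefinite by Lemma 4.3. Therefore
$$g(H_0)_{vv}=g(H_U)_{vv}\preceq\frac{\delta}{3r}I.$$
Thus $H_0$ has at most $\operatorname{tr}g(H_0)\le\delta n/3$ eigenvalues below $-\varepsilon$. Cauchy interlacing completes the proof. ∎

## Appendix C. Proof of the self-normalized inequality

### C.1 Stage 1: Proof of Proposition 4.2

In this subsection, $C$ and $C_0$ depend only on $r,k,K,\Delta$. For a mark $X$ of $e$ and any matrices $Y,Z$,
$$\|YXZ\|_F\le K\sum_{u\ne v\in S_e}\|YP_u\|_F\|P_vZ\|_F.\tag{C.1}$$
Squaring and applying (B.1) to pairs gives
$$\int\|YXZ\|_F^2\,d\Lambda\le\frac Cn\|Y\|_F^2\|Z\|_F^2.\tag{C.2}$$

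**The process.** Define $\eta$ by $(1+\varepsilon)^{-1}=1-2\eta$. For $G=M^{-1}\succ0$, define the damping factor
$$\chi_e=\min\{1,\ (1-\|P_eGP_e\|)_+/\eta\}.$$
Start from $M(0)=(1+\varepsilon)I$. At an arrival $(e,X)$, subtract $\psi(\chi_eX)$, with $\chi_e$ evaluated just before the arrival. Between arrivals, let
$$\dot M=\int\chi_eX\,d\Lambda.$$
This vector field is bounded and locally Lipschitz on the positive definite cone. The matrix $\chi_eX$ still satisfies items 1 and 2 of Condition 3.1.

If $\chi_e>0$, then $\|P_eGP_e\|<1$ and Lemma 4.1 applies. Jumps therefore preserve positive definiteness. Write $E=G(\chi_eX)G$. Between jumps $\dot G=-\int E\,d\Lambda$, so
$$G(s)\preceq(1-2\eta)I+N(s),\qquad N(s)=\sum_{\text{arrivals up to }s}E-\int_0^s\!\!\int E\,d\Lambda\,ds'.\tag{C.3}$$
We also have
$$M(s)=\varepsilon I+H_s+B_s,\qquad H_s=I-\sum_{\text{arrivals up to }s}\psi(\chi_eX),\qquad B_s=\int_0^s\!\!\int\chi_eX\,d\Lambda\,ds'.$$
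The blocks of $B_s$ have norm at most $C/n$, so $\|B_s\|_F\le C$.

Put $m_j=n^{-1}\operatorname{tr}G^j$ and $A=4r/\varepsilon^2+2$. Fix $L>r$. Stop the process when it first meets one of the conditions
$$m_4\ge L,\qquad m_2\ge A,\qquad\|\Pi N\Pi\|_F\ge\eta.$$
Let $\tau$ be the minimum of this time and $1$. Before $\tau$ we have $\|G\|\le(Ln)^{1/4}$. Hence the process is well defined through time $\tau$. For fixed $n$ all the integrands are bounded, and $N(s\wedge\tau)$ is a square-integrable martingale.

**The first stopping condition.** By Lemma 4.1 and monotonicity of eigenvalues, a jump takes $\operatorname{tr}G^4$ to at most $\operatorname{tr}(G+E)^4$. The drift of $\operatorname{tr}G^4$ is therefore at most the $\Lambda$-integral of
$$\begin{aligned}\operatorname{tr}(G+E)^4-\operatorname{tr}G^4-4\operatorname{tr}G^3E&=4\operatorname{tr}G^2E^2+2\operatorname{tr}GEGE+4\operatorname{tr}GE^3+\operatorname{tr}E^4\\&\le8\|GE\|_F^2+3\|E\|_F^4.\end{aligned}$$
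By (C.2), the first term integrates to at most $Cn\,m_2m_4$.

For the second term, put $g_j(u)=\operatorname{tr}(P_uG^j)$. If $\chi_e>0$ and $u\in S_e$, then $g_1(u)\le r$. Hölder's inequality gives $g_2(u)^3\le g_1(u)^2g_4(u)\le r^2g_4(u)$. By (C.1) and the inequality $2x^2y^2\le x^3y+xy^3$ for $x,y\ge0$, whenever $\chi_e>0$ we have
$$\|E\|_F^4\le C\sum_{u\ne v\in S_e}g_2(u)^2g_2(v)^2\le C\sum_{u\ne v\in S_e}g_4(u)g_2(v).$$
If $\chi_e=0$, then $E=0$. So this term also integrates to at most $Cn\,m_2m_4$.

Before $\tau$, the drift of $m_4$ is thus at most $C_0Am_4$. Grönwall's and Markov's inequalities give
$$\mathbb P(m_4(\tau)\ge L)\le re^{C_0A}/L.$$
Since $A$ does not depend on $L$, we can fix $L$ so that this probability is at most $\delta/2$.

**The second stopping condition.** By Lemma B.2, w.h.p. every $H_s$ has at most $n/(2L)$ eigenvalues below $-\varepsilon/4$. The matrix $B_s$ has at most $C/\varepsilon^2$ such eigenvalues. For large $n$, it follows that $M(s)$ has at most $n/L$ eigenvalues below $\varepsilon/2$. Applying Cauchy–Schwarz to these eigenvalues gives
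$$m_2(s)\le4r/\varepsilon^2+\sqrt{m_4(s)/L}\qquad(s\le\tau).$$
On this event, $m_4(\tau)<L$ implies $m_2(\tau)<A$.

**The third stopping condition.** Before $\tau$, (C.3) gives $\Pi G\Pi\preceq\Pi$. Hence $\operatorname{tr}(\Pi G^2)\le\|G\|\operatorname{rank}\Pi$. The martingale isometry and (C.2) yield
$$\mathbb E\|\Pi N(\tau)\Pi\|_F^2\le\frac Cn\,\mathbb E\int_0^\tau(\operatorname{tr}\Pi G^2)^2\,ds\le\frac Cn(\operatorname{rank}\Pi)^2\sqrt{Ln}=o(1).$$

With probability at least $1-\delta/2-o(1)$, none of the three conditions is met by time $1$. On that event $\|\Pi G(1)\Pi\|\le1$, which is equivalent to
$$\varepsilon I+H_1+B_1\succeq\Pi.\tag{C.4}$$

**The number of damped arrivals.** If $\chi_e<1$, then (C.3) forces $\|P_eNP_e\|_F>\eta$. By (B.1),
$$\Lambda(\chi_e<1)\le\frac C{\eta^2}\Big(\sum_u\|N_{uu}\|_F^2+\frac1n\|N\|_F^2\Big).$$
By the isometry and (C.2), the expectation of the bracket at time $s\wedge\tau$ is at most
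$$C\,\mathbb E\int_0^\tau\Big(\frac1n\sum_ug_2(u)^2+m_2^2\Big)ds'\le CL.$$
Here we used $g_2(u)^2\le rg_4(u)$ and $m_2^2\le rm_4$. Thus $\Gamma=\int_0^\tau\Lambda(\chi_e<1)\,ds$ satisfies $\mathbb E\Gamma\le CL/\eta^2$. The expected number of damped arrivals up to $\tau$ equals $\mathbb E\Gamma$.

When $\tau=1$, each block of $B_1-\int X\,d\Lambda$ has norm at most $C/n$, and the sum of these norms is at most $C\Gamma$. Its squared Frobenius norm is therefore at most $C\Gamma/n$. By (B.1), we may replace $B_1$ with $\bar X$ in (C.4), at a cost that tends to zero in probability.

Let $F$ consist of the vertices of all damped or repeated arrivals. Markov's inequality gives $|F|\le L_0$ with probability at least $1-\delta/2$, for a suitable constant $L_0$. If $x$ vanishes on $F$, then $x^\top H_1x=x^\top Hx$. The proposition follows from (C.4). ∎

### C.2 Stage 2: Proof of Theorem 3.2

Fix $\varepsilon,\delta\in(0,1)$. Let $\Pi$ be the spectral projection of $\bar X$ onto $(\varepsilon,\infty)$. The entries of $\bar X$ are $O(1/n)$. Hence $\Pi$ has bounded rank, and its unit eigenvectors of $\bar X$ have entries $O(n^{-1/2})$. It follows that $Y=\bar X-\Pi$ has entries $O(1/n)$. By the choice of $\Pi$,
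$$Y\preceq(\bar X-I)_++\varepsilon I.\tag{C.5}$$

Work on the events of Proposition 4.2 and Lemma B.1. Put $R=\lceil(\log n)^{2/3}\rceil$, and let $U$ be the set of vertices within $R$ hyperedge steps of $F$. Then $|U|\le L_0(k\log n)^R=n^{o(1)}$.

Each component of the incidence graph on $U$ is covered by at most $L_0$ balls of radius $2R+1$, so it has diameter $O(R)$. Suppose that one of them had two cycles. A breadth-first tree and two non-tree edges would give a connected subgraph with two cycles and $O(R)$ nodes, contradicting Lemma B.1. Thus Lemma 4.3 applies to $U$.

We use the IMS localization formula (see Simon, 1983). For a unit vector $x$, define
$$h_v=\frac\pi2\min\Big\{1,\frac{\operatorname{dist}(v,F)}R\Big\},\qquad y_v=\sin(h_v)\,x_v,\qquad z_v=\cos(h_v)\,x_v,$$
where $\pi$ denotes the circle constant. Then $y$ vanishes on $F$, and $z$ is supported on $U$. Direct expansion gives
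$$x^\top Hx=y^\top Hy+z^\top Hz+\sum_{u\ne v}\big(1-\cos(h_u-h_v)\big)x_u^\top H_{uv}x_v.$$
Adjacent vertices satisfy $|h_u-h_v|\le2/R$, and all degrees are at most $\log n$. The last sum is therefore $O(\log n/R^2)=o(1)$. Also $z^\top Hz\ge0$.

The vector $x-y$ is supported on $U$, and $Y$ has entries $O(1/n)$. Hence
$$|x^\top Yx-y^\top Yy|=O\big(\sqrt{|U|/n}\big)=o(1).$$
Combining these bounds with Proposition 4.2, we obtain, uniformly in $x$,
$$x^\top(H+Y)x\ge y^\top(H+Y)y-o(1)\ge-2\varepsilon-o(1).$$
By (C.5), $H+(\bar X-I)_+\succeq-4\varepsilon I$ with probability at least $1-\delta-o(1)$. Both $\varepsilon$ and $\delta$ were arbitrary. ∎

The estimates depend on the model only through the constants in Condition 3.1. We may therefore apply the theorem conditionally on the labels.

## Appendix D. Analysis of factor models

### D.1 The local limit

Define a random labelled factor tree $\mathbb T$ as follows. Its root $o$ has a label drawn from $\pi$. For each type $a$ and position $i$, a vertex with label $s$ occupies position $i$ in an independent $\mathrm{Poisson}(\alpha_a)$ number of child factors. The other labels of each such factor are drawn from $\mu_a(\cdot\mid\sigma_i=s)$. The construction continues from the new vertices.

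We use the standard local law of large numbers for these models (compare Bollobás, Janson and Riordan, 2011). Suppose that $g(v)$ depends only on the labelled neighborhood of $v$ of a fixed radius, and is bounded by a polynomial in the size of that neighborhood. Then
$$n^{-1}\sum_vg(v)\to\mathbb Eg(\mathbb T)\quad\text{in probability}.\tag{D.1}$$
Indeed, explore from two uniformly chosen vertices. The label frequencies converge to $\pi$, the offspring counts converge to independent Poisson variables, and collisions have vanishing probability. The two neighborhoods thus converge to independent copies of the truncated tree. Their sizes have bounded moments of every order, by comparison with a branching process. Chebyshev's inequality gives (D.1).

There is a corresponding statement for factors. Take a factor of type $a$ with labels drawn from $\mu_a$. Attach to its vertices conditionally independent copies of $\mathbb T$ with those root labels. For a function $F$ of this object, write $\mathsf A[F]=\sum_a\alpha_a\mathbb E_aF$. By (D.1) and the Mecke formula for Poisson processes, every polynomially bounded local $F$ satisfies
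$$n^{-1}\sum_eF(e)\to\mathsf A[F]\quad\text{in probability}.\tag{D.2}$$

### D.2 Proof of Proposition 4.4

Assume $m\ge1$. Fix $b\in(0,1)$ and $\varphi$ in the span of $\varphi_1,\dots,\varphi_m$. Let $\mathbb T_v$ be the subtree below $v$. Define $Z_0=\varphi(\sigma_o)$ and
$$Z_{\ell+1}(\mathbb T)=\varphi(\sigma_o)+b\Big(\sum_{e\ni o}\ \sum_{v\in e\setminus\{o\}}(X_e)_{ov}Z_\ell(\mathbb T_v)-(\mathcal S\varphi)(\sigma_o)\Big).$$
By induction, $(Z_\ell)$ is a martingale for the filtration by depth, and $\mathbb E[Z_\ell\mid\sigma_o]=\varphi(\sigma_o)$.

Let $\Sigma_\ell$ be the covariance of $Z_{\ell+1}-Z_\ell$. Given the first generation, the increments in different subtrees are independent and centered. Every child label has marginal law $\pi$. Therefore $\Sigma_\ell=b^2\mathcal N(\Sigma_{\ell-1})$ for $\ell\ge1$. Since $\|\mathcal N\|\le1$, the martingale converges in $L^2$ to a limit $Z$ satisfying
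$$\mathbb E\|Z\|^2\le\frac{C\|\varphi\|^2}{1-b},\tag{D.3}$$
where $C$ does not depend on $b$.

For a factor with attached trees, let $z$ stack the values of $Z$ on those trees, and let $W$ be the weight of the factor. The blocks of $z$ are conditionally independent, with means $\varphi(\sigma_i)$. Since $W$ has zero diagonal blocks,
$$\mathsf A[z^\top Wz]=\langle\varphi,\mathcal S\varphi\rangle.$$
Given $\sigma_o$, the sum in the recursion is compound Poisson. Its variance formula gives
$$\mathbb E\|Z\|^2=\|\varphi\|^2+b^2\mathsf A[\|Wz\|^2].$$

On the finite hypergraph, set $x_v=n^{-1/2}Z_{\ell+1}$, evaluated on the neighborhood of $v$ of radius $\ell+1$. Set $x_v=0$ if this neighborhood is not a tree. At a factor with attached trees, the corresponding unnormalized values are $z_{\ell+1}+bWz_\ell$, where $z_\ell$ stacks the values of $Z_\ell$ on the attached trees. These converge in $L^2$ to $(I+bW)z$.

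Let $n\to\infty$ and then $\ell\to\infty$. By (D.1) and (D.2), $\|x\|^2\to\mathbb E\|Z\|^2$ and
$$x^\top Hx\to\mathbb E\|Z\|^2-\mathsf A\big[z^\top(I+bW)^2\psi(W)z\big].$$
Now apply the scalar identity
$$\frac{(1+b\xi)^2\xi}{1+\xi}=\xi+b^2\xi^2-(1-b)^2\frac{\xi^2}{1+\xi}.$$
The terms containing $b^2\mathsf A[\|Wz\|^2]$ cancel. By (D.3), the limit is
$$\langle\varphi,(I-\mathcal S)\varphi\rangle+(1-b)^2\mathsf A\big[z^\top W^2(I+W)^{-1}z\big]\le\langle\varphi,(I-\mathcal S)\varphi\rangle+C(1-b)\|\varphi\|^2.$$

Fix $b$ close enough to $1$ that this form is negative definite on the span. The map $\varphi\mapsto x$ is linear and the span has finite dimension, so the convergence is uniform over unit $\varphi$. For a large fixed $\ell$ there are thus constants $c',C'>0$ such that w.h.p.
$$x^\top Hx\le-c'\|\varphi\|^2,\qquad\|x\|^2\le C'\|\varphi\|^2$$
on the whole span. In particular the map is injective, and its image is the required subspace.

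If $\varphi$ is centered, then $\mathbb EZ_{\ell+1}=0$, and the average of the blocks $\sqrt n\,x_v$ tends to zero. Subtracting the average of the blocks makes $x$ zero-sum. By (D.1) and (D.2), this changes both quadratic forms by $o(1)$. ∎

### D.3 Proofs of Theorem 3.3 and Corollary 3.4

Condition on the labels. Summing over the remaining vertices of each factor gives, uniformly for $u\ne v$,
$$n\bar X_{uv}=\kappa(\sigma_u,\sigma_v)+o(1),\qquad\kappa(s,s')=\sum_a\alpha_a\sum_{i\ne j}W^a_{ij}\frac{\mu_a(\sigma_i=s,\sigma_j=s')}{\pi(s)\pi(s')}.$$
Thus $\|\bar X-J\mathcal SJ^*\|_F\to0$ in probability. Since $J^*J\to I$, the map $J$ is within $o(1)$ of an isometry. Taking the positive part is $1$-Lipschitz in Frobenius norm, so
$$(\bar X-I)_+=J(\mathcal S-I)_+J^*+o(1).$$
Theorem 3.2 now gives, w.h.p. and for all $x$,
$$x^\top Hx\ge-\langle J^*x,(\mathcal S-I)_+J^*x\rangle-\varepsilon\|x\|^2.\tag{D.4}$$
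This holds for all admissible weights. If $x$ is zero-sum, then $J^*x$ is centered.

In either case of Theorem 3.3, the first form on the right of (D.4) has rank at most $m$. So at most $m$ eigenvalues lie below $-\varepsilon$. Proposition 4.4 supplies $m$ eigenvalues that are at most $-\gamma_0$.

For a unit vector $x$ in their eigenspace, (D.4) with $\varepsilon=\gamma_0/2$ gives
$$\sum_{j\le m}\langle x,J\varphi_j\rangle^2\ge\frac{\gamma_0}{2\|\mathcal S\|}.$$
This is the bound on the singular values. ∎

For the corollary, take $r=1$, $\alpha_k=d_k/k$ and $W^k=(\mathbf 1\mathbf 1^\top-I)/t$. The eigenvalues of $I+W^k$ are $(t-1)/t$ and $(t+k-1)/t$, so the weights are admissible. Moreover,
$$-\psi(W^k)=\frac1{t-1}\Big(I-\frac{t\,\mathbf 1\mathbf 1^\top}{t+k-1}\Big).$$
Hence $H=H(t)$, $\|\mathcal N\|=c/t^2\le1$ and $\mathcal S=t^{-1}\sum_kc_kQ_k$.

In a uniform model, let $\varphi$ be a unit eigenfunction of $Q_k$ with eigenvalue $\theta$. Then
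$$0\le\mathbb E\Big(\sum_i\varphi(\sigma_i)\Big)^2=k\big(1+(k-1)\theta\big).$$
If $\theta<0$ and $c\theta^2>1$, it follows that $\sqrt c>k-1$. So $t=-\sqrt c$ is allowed. ∎

### D.4 Proof of Theorem 3.5

**Above the threshold.** Put $\beta=\lambda^{-1/2}<1$. Then $I+W^a=(1-\beta)I+\beta R^a\succ0$, and $\mathcal N=\beta^2\mathcal K$ has norm one.

Every centered function has the form $\varphi=Vf$, and $\mathbb E_{\mu_a}[f(\sigma_j)\mid\sigma_i]=(R^a_{ij})^\top f(\sigma_i)$. Therefore
$$\mathcal S(Vf)=\beta\,\mathcal K(V)f.$$
As a matrix, $\mathcal K=\sum_a\alpha_a\sum_{i\ne j}R^a_{ij}\otimes R^a_{ij}$. The trace of any power of $\mathcal K$ is a nonnegative combination of squared traces. Considering large odd powers shows that $+\lambda$ is an eigenvalue of $\mathcal K$. Thus $\mathcal S$ has the centered eigenvalue $\sqrt\lambda>1$. Theorem 3.3 gives an eigenvalue of $H^\circ$ below $-\gamma_1$, for a constant $\gamma_1>0$.

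W.h.p. $\|H\|\le b_n:=1+K\log n$, and multiplication by $H^\circ$ costs $O(n)$ operations. Run the power method for $b_nI-H^\circ$ from a uniformly random zero-sum unit vector. W.h.p. its squared inner product with the top eigenvector is at least $n^{-2}$. After $j$ steps, the relative weight on eigenvalues more than $\gamma_1/4$ below the top is at most
$$n^2\big(1-\gamma_1/(8b_n)\big)^{2j}.$$
So $O(\log^2n)$ steps produce a zero-sum unit vector $x$ with $x^\top Hx\le-\gamma_1/2$.

By (D.4), $\|J^*x\|$ is bounded below. Hence, for some coordinate $\ell$, the numbers $y_v=\sqrt n\,(x_v)_\ell$ have an average over some label class that is at least a constant $\gamma_2>0$ in absolute value. Their overall average is zero. So two class averages differ by at least $\gamma_2$.

Put $B=8/(\gamma_2\min_s\pi(s))$, and let $\bar y_v$ be $y_v$ clipped to $[-B,B]$. We have $|y_v-\bar y_v|\le y_v^2/B$ and $\sum_vy_v^2\le n$. Thus w.h.p. clipping changes each class average by at most $\gamma_2/4$.

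Apply this clipping to every coordinate $\ell$, and put $v$ in $V_\ell$ independently with probability $(1+\bar y_v/B)/2$. For the coordinate found above, two class fractions differ in expectation by at least $\gamma_2/(4B)$. Hoeffding's inequality proves part 1.

**Below the threshold.** Let $\mathcal S_c$ equal $(\mathcal S-I)_+$ on constant functions and zero on centered functions. Put $\widetilde H=H+J\mathcal S_cJ^*$. Its compression to zero-sum vectors is $H^\circ$.

By (D.4), a unit eigenvector of $\widetilde H$ with eigenvalue at most $-\varepsilon$ has inner product bounded away from zero with some $J\varphi$, where $\varphi$ belongs to a fixed basis of centered functions. It therefore suffices to show that
$$\big\|\mathbf 1_{(-\infty,-\varepsilon]}(\widetilde H)J\varphi\big\|\to0\quad\text{in probability, for every }\varphi=Vf.\tag{D.5}$$

Given the unlabelled tree $\mathbb T$, every label has law $\pi$. By (D.1), $\langle J\varphi',H^jJ\varphi\rangle\to0$ for every constant function $\varphi'$ and every $j\ge0$. Hence, for each polynomial $g$, the quantities $\langle J\varphi,g(\widetilde H)J\varphi\rangle$ and $\langle J\varphi,g(H)J\varphi\rangle$ have the same limit.

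Given the unlabelled tree, we also have $\mathbb Ef(\sigma_o)f(\sigma_u)^\top=R_{ou}$, where $R_{ou}$ is the product of the matrices $R^a_{ij}$ along the path from $o$ to $u$. Since $\lambda<1$,
$$\mathbb E\sum_u\|R_{ou}\|_F^2=\sum_{\ell\ge0}\operatorname{tr}\big(\mathcal K^\ell(I)\big)\le\frac{q-1}{1-\lambda}.$$
Let $H_{\mathbb T}$ be the Bethe Hessian of the tree. By Cauchy–Schwarz, the common limit satisfies
$$\mathbb E\sum_u\big\langle g(H_{\mathbb T})_{ou},VR_{ou}V^\top\big\rangle\le C\Big(\mathbb E\operatorname{tr}\big(g(H_{\mathbb T})^2\big)_{oo}\Big)^{1/2},\tag{D.6}$$
where $C$ does not depend on $g$.

Fix $h>0$ and take $g(x)=(1-hx/j)^j$ with $j$ even. Then $g\ge0$ everywhere and $g\ge h\varepsilon$ on $(-\infty,-\varepsilon]$. For $x\ge0$ we have $g(x)^2\le1+(hx/j)^{2j}$. The root block in (D.6) can be computed from a finite principal submatrix of $H_{\mathbb T}$, which is positive semidefinite by Lemma 4.3. Therefore
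$$\mathbb E\operatorname{tr}\big(g(H_{\mathbb T})^2\big)_{oo}\le r+(h/j)^{2j}\,\mathbb E\operatorname{tr}(H_{\mathbb T}^{2j})_{oo}.$$

On the finite hypergraph, both $H$ and $-H$ are bounded above by the block diagonal matrix with blocks $(1+K\deg v)I$. Thus $\operatorname{tr}H^{2j}\le2r\sum_v(1+K\deg v)^{2j}$. By (D.1),
$$\mathbb E\operatorname{tr}(H_{\mathbb T}^{2j})_{oo}\le2r\,\mathbb E(1+K\deg o)^{2j}.$$
The root degree is Poisson, so its $L^{2j}$ norm is $o(j)$. For $j$ large enough depending on $h$, the right side of (D.6) is therefore at most $C\sqrt{2r}$.

The squared norm in (D.5) is thus at most $C\sqrt{2r}/(h\varepsilon)+o(1)$ in probability. Since $h$ was arbitrary, (D.5) follows. ∎
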